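# How Much Can Conditional Vendi Overstate Posterior Diversity?

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithm of the conditional Vendi score exceeds the average within-condition kernel entropy by a gap $\Delta$. For finitely many conditions it is known that $0\le\Delta\le C$, where $C$ depends only on the condition weights and kernel. We strengthen both ends of this interval. If the outputs at different conditions can be coupled with expected similarity at least $1-\varepsilon$, then $\Delta\le\varepsilon\log(e/\varepsilon)\,C$. The factor is optimal for every $\varepsilon$ and is independent of the weights, the number of conditions and the feature dimension. A weighted version needs no assumption on the outputs. It is strictly below $C$ whenever $\Delta$ is, and it is within a logarithmic factor of $\Delta$ on every instance. From below, we determine the optimal coefficient of squared trace distance for every prior, kernel and pair of conditions. It is twice an effective conductance. Shared-seed sampling turns the upper bound into a population confidence bound with no rank assumption.

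## 1 Introduction

Rewording a prompt may barely change what a generator produces. A diversity score that confuses the two wordings then makes only a small error. A bound on that error should reflect how much the outputs change.

Conditional Vendi subtracts the kernel entropy of the conditions from the joint kernel entropy (Jalali et al., 2026). Anonymous (2026, Theorem 3.1) proves that this difference $G$ and the average within-condition entropy $H_{\rm post}$ satisfy

$$0\le\Delta:=G-H_{\rm post}\le C(p,L),\tag{1}$$

where $p$ is the prior and $L$ is the conditioning Gram matrix. Orthogonal outputs attain $C$, and every other generator receives the same allowance. Theorem 3.2 of that paper adds the lower bound

$$\Delta\ge2\lambda(|L_{yz}|)\frac{p_yp_z}{p_y+p_z}D_{yz}^2,\qquad\lambda(x)=1-\frac{1-x^2}{x}\operatorname{atanh}x,\tag{2}$$

where $D_{yz}$ is the trace distance between two output covariances. Its coefficient is shown to be sharp for two equally likely conditions.

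This paper makes three contributions.

1. **An optimal output-dependent certificate.** We multiply $C$ by the best possible function of output similarity (Theorem 3.1). The upper bound in (1) is the endpoint $\varepsilon=1$.
2. **The exact overlap coefficient.** We replace the coefficient in (2) by the optimal one for each prior, kernel and pair (Theorem 3.2).
3. **Accuracy on every instance.** One weighted sum over pairs determines both the gap and the new certificate up to a logarithmic factor (Theorem 3.3).

Logarithms are natural throughout.

## 2 Setting and Related Work

There are $m\ge2$ conditions with weights $p_y>0$, unit feature vectors $\psi_y$ and Gram matrix $L$. The output kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ has strongly measurable unit features in a separable Hilbert space $\mathcal H$. The output law $Q_y$ has covariance $\rho_y=\mathbb E_{Q_y}\phi(X)\phi(X)^*$. We assume that each entropy $S(\rho_y)=-\operatorname{Tr}\rho_y\log\rho_y$ is finite. Put $P=\operatorname{diag}(p)$ and $\Gamma=P^{1/2}LP^{1/2}$. Then

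$$G=S\Big(\sum_yp_y\,\rho_y\otimes\psi_y\psi_y^*\Big)-S(\Gamma),\qquad H_{\rm post}=\sum_yp_yS(\rho_y),$$

$$C=H(p)-S(\Gamma)=D(\Gamma\|P).$$

Here $D(\cdot\|\cdot)$ is quantum relative entropy. We write $D_{yz}=\frac12\|\rho_y-\rho_z\|_1$, $h_2$ for binary entropy and $\circ$ for the entrywise product. *Components* are those of the graph that joins $y$ and $z$ when $L_{yz}\ne0$.

A *similarity matrix* is a real Gram matrix $K_{yz}=\langle v_y,v_z\rangle$ of purifications of the $\rho_y$. That is, the $v_y$ are unit vectors in some $\mathcal H\otimes\mathcal H'$ with $\operatorname{Tr}_{\mathcal H'}v_yv_y^*=\rho_y$. We use two examples.

- The *affinity* $K_{yz}=\operatorname{Tr}\sqrt{\rho_y}\sqrt{\rho_z}$ is always available, by viewing $\sqrt{\rho_y}$ as a vector. The inequality $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$ (Powers & Størmer, 1970) gives $K_{yz}\ge1-D_{yz}$.
- For a real output kernel, any coupling $(X_y)_y$ of the laws $Q_y$ gives $K_{yz}=\mathbb E\,k(X_y,X_z)$. Take $v_y=\phi(X_y)\in L^2(\Omega;\mathcal H)$. Running every prompt with the same random seed is one such coupling.

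**Relation to earlier work.** Spectral kernel entropy was developed by Sánchez Giraldo et al. (2014) and Bach (2022), and applied to diversity by Friedman & Dieng (2022). Wu & Farnia (2026) prove that $G$ is concave in the joint law. Our starting point is (1) and (2).

For a constant conditioning kernel, $\Delta$ is the Holevo quantity and $C=H(p)$. Audenaert (2014) proves $\Delta\le C\max D_{yz}$ in that case. Section 5 shows that this linear bound fails for general kernels. Bounding a Holevo quantity through a Gram matrix of purifications is standard (see Fannes et al., 2011).

Our upper bound rests on a reverse data-processing inequality for the dephasing channel $\Gamma\mapsto\Gamma\circ K$. LaRacuente & Smith (2023, Theorem 4.4) prove such inequalities for semigroups, with constants that depend on an index growing with dimension. Belzig et al. (2024) compare pairs of nearby dephasing channels. The closest result is an inequality of Gao and Zhao, restated in Gao & Guo (2026, Lemma 2.4):

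$$D\big((1-\varepsilon)\rho+\varepsilon\sigma\,\|\,\sigma\big)\ge(1-\varepsilon+\varepsilon\log\varepsilon)\,D(\rho\|\sigma).$$

It gives our factor when every off-diagonal entry of $K$ *equals* $1-\varepsilon$. We show that an entrywise lower bound suffices, and that even a weighted average does. Further dephasing does not reduce this to the equal-entry case. For example, if $K_{12}=1$ and $K_{13}=K_{23}=1-\varepsilon$, the required multiplier is not positive semidefinite.

## 3 Output-Dependent Certificates for Conditioning Distortion

The conditioning kernel decides which pairs of outputs matter. For $0<\varepsilon<1$, put $c=\varepsilon/(1-\varepsilon)$ and define

$$M_t=(P+t)^{-1/2}\,\Gamma\,(P+t)^{-1/2},\qquad V^\varepsilon_{yz}=\int_0^\infty\Big|\big(M_t(M_t+c)^{-1/2}\big)_{yz}\Big|^2dt.$$

These nonnegative weights depend only on $(p,L,\varepsilon)$, and they vanish between components. Let $\Lambda(\varepsilon)=\varepsilon\log(e/\varepsilon)$, which increases from $\Lambda(0)=0$ to $\Lambda(1)=1$.

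**Theorem 3.1 (Optimal similarity certificate).** *For every similarity matrix $K$ and every $0<\varepsilon<1$,*

$$\Delta\le\Lambda(\varepsilon)\,C+\sum_{y\ne z}V^\varepsilon_{yz}\,(1-K_{yz}-\varepsilon).\tag{3}$$

*In particular, if $\varepsilon\in[0,1]$ and $K_{yz}\ge1-\varepsilon$ within each component, then*

$$\Delta\le\varepsilon\log(e/\varepsilon)\,C(p,L).\tag{4}$$

*For each $\varepsilon\in(0,1]$, no smaller factor is valid for all $(p,L)$, even with uniform weights and deterministic outputs.*

Appendix A proves the inequalities, and Section 5 gives the extremal family. Similarity $.9$ reduces the allowance in (1) to about $.33\,C$, and similarity $.99$ reduces it to about $.056\,C$. Choosing the affinity gives

$$\Delta\le\Lambda(D_*)\,C,\qquad D_*=\max_{y,z}D_{yz}.\tag{5}$$

For the lower bound, regard the conditions as an electrical network with conductances

$$W_{yz}=\int_0^\infty\big|\big(\Gamma(\Gamma+t)^{-1}\big)_{yz}\big|^2dt.$$

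A potential $u\in\mathbb R^m$ has energy $\mathcal D(u)=\sum_{y<z}W_{yz}(u_y-u_z)^2$. The effective conductance between $y\ne z$ is $\kappa_{yz}=\min\{\mathcal D(u):u_y=1,\ u_z=0\}$.

**Theorem 3.2 (Exact overlap coefficient).** *For every effect $0\le E\le I$, the vector $g_y=\operatorname{Tr}E\rho_y$ satisfies $\Delta\ge2\mathcal D(g)$. Consequently,*

$$\Delta\ge2\kappa_{yz}D_{yz}^2.\tag{6}$$

*For each fixed $(p,L)$ and each pair $y\ne z$, the coefficient $2\kappa_{yz}$ is the largest one valid for all output ensembles. It is positive exactly when $y$ and $z$ lie in the same component.*

By optimality, (6) is at least as strong as (2). It also detects pairs with $L_{yz}=0$ that are linked through other conditions, for which (2) gives zero.

Now take $K$ to be the affinity, and let $U$ be the infimum of the right side of (3) over $\varepsilon$. Set

$$\mathcal E=\sum_{y,z}\big|(\sqrt\Gamma)_{yz}\big|^2\,(1-K_{yz}),\qquad r=\frac{\|\Gamma\|}{\min_yp_y}\ge1.$$

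For uniform weights, $r$ is the operator norm of $L$.

**Theorem 3.3 (Accuracy on every instance).** *Every ensemble satisfies*

$$\mathcal E\le-\log(1-\mathcal E)\le\Delta\le U\le\min\Big\{C,\ 9\,\mathcal E\log\frac{erC}{\mathcal E}\Big\},\tag{7}$$

*where the last expression is zero if $\mathcal E=0$. Moreover, $U<C$ whenever $\Delta<C$.*

The new certificate therefore improves on $C$ in every case where improvement is possible. It vanishes when $\Delta$ does, and otherwise $U/\Delta\le9\log(erC/\Delta)$.

**What does output similarity add to the aggregate score?** Anonymous (2026, Proposition B.12) shows that the minimax error for recovering $H_{\rm post}$ from $(G,p,L)$ is $C/2$. Under the hypothesis of (4), the estimate $\max\{0,G-\Lambda(\varepsilon)C/2\}$ has error at most $\Lambda(\varepsilon)C/2$. Likewise, a generator satisfying that hypothesis has higher $H_{\rm post}$ than any competitor that it outscores by more than $\Lambda(\varepsilon)C$.

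## 4 Finite Samples with Shared Seeds

Anonymous (2026, Corollary B.8) gives a lower confidence bound on population distortion. Since (3) is affine in $K$, it supplies an upper one.

**Corollary 4.1.** *Let $k$ be real and fix $\varepsilon,\alpha\in(0,1)$. Draw $n$ independent copies $(X^i_y)_y$ of a coupling of the output laws, and put $\widehat K_{yz}=n^{-1}\sum_ik(X_y^i,X_z^i)$. With probability at least $1-\alpha$,*

$$\Delta\le\Lambda(\varepsilon)C+\sum_{y\ne z}V^\varepsilon_{yz}(1-\widehat K_{yz}-\varepsilon)+C\log(e/\varepsilon)\sqrt{\frac{2\log(1/\alpha)}n}.$$

*Proof.* Let $v=\sum_{y\ne z}V^\varepsilon_{yz}$. Applying (3) to identical states, with $K=\mathbf 1\mathbf 1^\top$, gives $v\le C\log(e/\varepsilon)$. The variable $\sum_{y\ne z}V^\varepsilon_{yz}k(X_y,X_z)$ lies in $[-v,v]$. By Hoeffding's inequality, its sample mean exceeds its expectation by more than $v\sqrt{2\log(1/\alpha)/n}$ with probability at most $\alpha$. Substitute in (3). ∎

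No rank bound is used, so the result covers Gaussian output kernels.

## 5 Extremal Ensembles

The first two examples use uniform weights and the regular simplex $L=(mI-\mathbf 1\mathbf 1^\top)/(m-1)$. Here $S(\Gamma)=\log(m-1)$, so $mC\to1$ as $m\to\infty$.

**The factor in (4) is optimal.** Take deterministic outputs with Gram matrix $K=(1-\varepsilon)\mathbf 1\mathbf 1^\top+\varepsilon I$. The matrix $\Gamma\circ K$ has one eigenvalue $\varepsilon/m$, and its other $m-1$ eigenvalues are equal. Hence

$$\Delta=S(\Gamma\circ K)-S(\Gamma)=h_2(\varepsilon/m)-\frac\varepsilon m\log(m-1),$$

and $\Delta/C\to\varepsilon\log(e/\varepsilon)$.

**Commuting outputs also need the logarithm.** Give the $j$-element subsets of $\{1,\dots,m\}$ orthonormal output features. Let $Q_y$ be uniform on the subsets containing $y$. All trace distances equal $d=(m-j)/(m-1)$. The joint state has $\binom mj$ equally weighted blocks. Each normalised block has one eigenvalue $d/j$ and $j-1$ eigenvalues $m/(j(m-1))$. Since $H_{\rm post}=\log\binom{m-1}{j-1}$,

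$$\Delta=\frac dj\log\frac m{d(m-1)}.$$

If $m\to\infty$ and $d\to D_*\in(0,1)$, then $\Delta/C\to D_*\log(1/D_*)/(1-D_*)$. Thus (5) has the right leading constant as $D_*\to0$, and no bound $\Delta=O(D_*C)$ holds.

**Every kernel admits distortion $\varepsilon C$.** For arbitrary $(p,L)$, take $\rho_y=(1-\varepsilon)e_0e_0^*+\varepsilon e_ye_y^*$ with $e_0,\dots,e_m$ orthonormal. The off-diagonal affinities equal $1-\varepsilon$. The joint entropy is $h_2(\varepsilon)+(1-\varepsilon)S(\Gamma)+\varepsilon H(p)$, which gives $\Delta=\varepsilon C$.

## 6 Discussion and Limitations

Pairwise output similarities, weighted by the conditioning kernel, determine the distortion of conditional Vendi up to a logarithmic factor. A shared-seed experiment bounds it from above without estimating any output entropy.

The results concern finitely many conditions and untruncated scores. The factor $\Lambda(\varepsilon)$ is optimal over all $(p,L)$. For one fixed $(p,L)$, we only place the worst case between $\varepsilon C$ and $\Lambda(\varepsilon)C$. The best factor in (5) is identified only to leading order, and the constant 9 is not optimised. Corollary 4.1 bounds $\Delta$, so a population ranking still needs an estimate of $G$.

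## References

- Anonymous. When does conditional Vendi measure posterior diversity? Submission to ICLR 2027, 2026.
- K. M. R. Audenaert. Quantum skew divergence. *J. Math. Phys.* 55, 2014. arXiv:1304.5935.
- F. Bach. Information theory with kernel methods. arXiv:2202.08545, 2022.
- S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. *J. Math. Phys.* 54, 2013.
- P. Belzig, L. Gao, G. Smith and P. Wu. Reverse-type data processing inequality. arXiv:2411.19890, 2024.
- M. Fannes, F. de Melo, W. Roga and K. Życzkowski. Matrices of fidelities for ensembles of quantum states and the Holevo quantity. arXiv:1104.2271, 2011.
- P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum* 7, 2023.
- D. Friedman and A. B. Dieng. The Vendi score: A diversity evaluation metric for machine learning. arXiv:2210.02410, 2022.
- L. Gao and J. Guo. Tight entropy contraction beyond detailed balance. arXiv:2609.24953, 2026.
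- C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Commun. Math. Phys.* 405, 2024.
- M. Jalali, A. Ospanov, A. Gohari and F. Farnia. Conditional Vendi score: Prompt-aware diversity evaluation for generative AI models and LLMs. *AISTATS*, 2026.
- N. LaRacuente and G. Smith. Information fragility or robustness under quantum channels. arXiv:2312.17450, 2023.
- E. H. Lieb and W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, 1976.
- G. Lindblad. Completely positive maps and entropy inequalities. *Commun. Math. Phys.* 40, 1975.
- L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 1997.
- R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Commun. Math. Phys.* 16, 1970.
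- L. G. Sánchez Giraldo, M. Rao and J. C. Príncipe. Measures of entropy from data using infinitely divisible kernels. arXiv:1211.2459, 2014.
- M. M. Wilde. Recoverability in quantum information theory. *Proc. R. Soc. A* 471, 2015.
- M. M. Wilde. Static classical-quantum-entanglement trade-offs: an entropic converse and single-letter characterizations. arXiv:2609.23298, 2026.
- Y. Wu and F. Farnia. Do large language models capture the diversity in their training data? arXiv:2609.02275, 2026.

**Guide to the proofs.** Appendices A, B and C prove Theorems 3.1, 3.2 and 3.3. All three use the fact that a channel applied to the output states cannot increase $\Delta$. To see this, put $\omega_y=\rho_y\otimes\psi_y\psi_y^*$ and $\bar\omega=\sum_yp_y\omega_y$. Then $\Delta+S(\Gamma)=\sum_yp_yD(\omega_y\|\bar\omega)$, and relative entropy is monotone under channels (Lindblad, 1975).

## A The Similarity Certificate

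Fix $0<\varepsilon<1$ and put $\theta=1-\varepsilon$, so that $c=\varepsilon/\theta$. For $x\ge0$ define

$$s(x)=(x+c)^{-1/2},\qquad\tau(x)=\log(1+x/c),$$

$$f(x)=\frac x{x+c}-\varepsilon\tau(x),\qquad F(x)=x\,f(\min\{x,1\}).$$

Direct calculation gives

$$\tau'=s^2,\qquad\tau(1)=\log(1/\varepsilon),\qquad f(1)=1-\Lambda(\varepsilon),\qquad f'(x)=\frac{\varepsilon(1-x)}{(x+c)^2}.$$

So $f$ increases on $[0,1]$. The function $F$ is increasing and $C^1$, with $F'(x)=O(x)$ at zero.

Write $w_t=(P+t)^{-1/2}$, so that $M_t=w_t\Gamma w_t$, and put $Z_t=M_ts(M_t)$. The diagonal part of $M_t$ is $N_t=P(P+t)^{-1}$. Both $M_t$ and $N_t$ are bounded near $t=0$ and are $O(1/t)$ at infinity. Every $t$-integrand in this appendix is bounded and $O(t^{-2})$, so the integrals converge absolutely.

### A.1 Three lemmas

The first lemma replaces a sum with terms of unknown sign by one in which every $K_{yz}$ has a nonnegative coefficient.

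**Lemma A.1 (Symmetrisation).** *If $K$ is real and positive semidefinite, then*

$$\operatorname{Tr}\big[(M_t\circ K)\,M_t(M_t+c)^{-1}\big]\ge\sum_{y,z}K_{yz}|(Z_t)_{yz}|^2.$$

*Proof.* Write $K$ as a sum of real positive semidefinite rank-one matrices. This gives real diagonal matrices $J_i$ such that $X\circ K=\sum_iJ_iXJ_i$ for all $X$. Let $(x_a,\xi_a)$ be an orthonormal eigensystem of $M_t$, and put $q_a=x_a/(x_a+c)$. The numbers $\pi_{ab}=\sum_i|\langle\xi_a,J_i\xi_b\rangle|^2$ are nonnegative and symmetric. By the AM–GM inequality, the left side equals

$$\sum_{a,b}\pi_{ab}\frac{x_aq_b+x_bq_a}2\ge\sum_{a,b}\pi_{ab}\sqrt{x_aq_a}\sqrt{x_bq_b}=\operatorname{Tr}[(Z_t\circ K)Z_t].$$

The last trace is the claimed sum. ∎

The second lemma bounds the diagonal terms of that sum by spectral quantities.

**Lemma A.2 (Diagonal terms).**

$$\int_0^\infty\Big[\theta\operatorname{Tr}Z_t^2+\varepsilon\sum_y(Z_t)_{yy}^2\Big]dt\ge\tau(1)+\int_0^\infty\operatorname{Tr}\big[F(M_t)-F(N_t)\big]dt.$$

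*Proof.* **A scalar inequality.** For $x\ge0$ and $0\le n\le1$, let

$$R_x(n)=2ns(n)s(x)-ns(n)^2-\tau(n).$$

Since $s'=-s^3/2$,

$$R_x'(n)=s(n)\big(2-ns(n)^2\big)\big(s(x)-s(n)\big),\qquad2-ns(n)^2\ge1.$$

If $x\le1$, then $R_x$ is smallest at $n=x$. If $x>1$, then $R_x'(n)\le-s(1)(s(1)-s(x))$ throughout $[0,1]$. Therefore

$$R_x(n)\ge a(x)+(1-n)\,b(x),\tag{8}$$

where

$$\begin{aligned}a(x)&=xs(x)^2-\tau(x),&b(x)&=0&&(x\le1),\\a(x)&=s(x)^2-(s(1)-s(x))^2-\tau(1),\quad&b(x)&=s(1)(s(1)-s(x))\quad&&(x>1).\end{aligned}$$

**Passing to matrices.** Let $\mu$ be the spectral measure of $M_t$ at the $y$th coordinate vector. Its mean is $n=p_y/(p_y+t)$, and $(Z_t)_{yy}=\int xs(x)\,d\mu$. The tangent bound for the square gives

$$(Z_t)_{yy}^2\ge2ns(n)(Z_t)_{yy}-n^2s(n)^2=n\tau(n)+\int xR_x(n)\,d\mu(x).$$

Apply (8), sum over $y$, and use $I-N_t=tw_t^2$. This yields

$$\sum_y(Z_t)_{yy}^2\ge\operatorname{Tr}N_t\tau(N_t)+\operatorname{Tr}M_ta(M_t)+t\operatorname{Tr}\big[w_t^2M_tb(M_t)\big].\tag{9}$$

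**Integration by parts.** The function $\beta(x)=\int_0^xb$ is $C^1$ and vanishes on $[0,1]$. For $x>1$,

$$\beta(x)=(x+c)\big(s(1)-s(x)\big)^2\ge x\big(s(1)-s(x)\big)^2.$$

Because $\partial_tM_t=-\frac12(w_t^2M_t+M_tw_t^2)$, the last term of (9) equals $-t\,\partial_t\operatorname{Tr}\beta(M_t)$. The matrix $\beta(M_t)$ is bounded and vanishes for large $t$. Hence that term integrates to $\int_0^\infty\operatorname{Tr}\beta(M_t)\,dt$.

**Collecting terms.** We have

$$\theta x^2s(x)^2+\varepsilon\big(xa(x)+\beta(x)\big)\ge F(x).$$

For $x\le1$ this is an identity. For $x>1$ the left side is at least $x(\theta x+\varepsilon)s(x)^2-\varepsilon\tau(1)x=xf(1)$. The left side of the lemma is therefore at least

$$\int_0^\infty\operatorname{Tr}\big[F(M_t)+\varepsilon N_t\tau(N_t)\big]dt.$$

On $[0,1]$ we have $\varepsilon n\tau(n)=n^2/(n+c)-F(n)$. Finally, the substitution $n=p_y/(p_y+t)$ gives

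$$\int_0^\infty\operatorname{Tr}N_t^2(N_t+c)^{-1}dt=\sum_yp_y\int_0^1\frac{dn}{n+c}=\tau(1).\qquad∎$$

The third lemma uses the integral formula of Frenkel (2023), in the form given by Hirche & Tomamichel (2024). For density matrices $\rho$ and $\sigma$, with $X_+$ denoting the positive part,

$$D(\rho\|\sigma)=\int_1^\infty\Big[\frac{\operatorname{Tr}(\rho-\gamma\sigma)_+}\gamma+\frac{\operatorname{Tr}(\sigma-\gamma\rho)_+}{\gamma^2}\Big]d\gamma.\tag{10}$$

**Lemma A.3 (Eigenvalue counting).** $\displaystyle\int_0^\infty\operatorname{Tr}[F(M_t)-F(N_t)]\,dt\ge f(1)\,C$.

*Proof.* We use the counting argument behind the Birman–Schwinger principle. Fix $\gamma>0$. By Sylvester's law of inertia, the number of eigenvalues of $M_t$ above $\gamma$ equals the number of eigenvalues of $\Gamma-\gamma P$ above $\gamma t$. Its integral over $t>0$ is $\operatorname{Tr}(\Gamma-\gamma P)_+/\gamma$. For $N_t$ the corresponding integral is $(1-\gamma)_+/\gamma$. Tonelli's theorem, applied to each trace, gives

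$$\int_0^\infty\operatorname{Tr}[F(M_t)-F(N_t)]\,dt=\int_0^\infty F'(\gamma)\nu(\gamma)\,d\gamma,$$

where

$$\nu(\gamma)=\frac{\operatorname{Tr}(\Gamma-\gamma P)_+-(1-\gamma)_+}\gamma.$$

For $\gamma<1$ we have $\nu(\gamma)=\operatorname{Tr}(P-\Gamma/\gamma)_+$, which is nonnegative and nondecreasing. Substituting $\gamma\mapsto1/\gamma$ in the second term of (10) shows that $C=\int_0^\infty\nu$.

On $(1,\infty)$, $F'=f(1)$. On $(0,1)$, each nonempty superlevel set of $\nu$ is an interval with endpoints $x$ and $1$, and

$$\int_x^1F'=f(1)-xf(x)\ge f(1)(1-x).$$

Integrating over the levels gives $\int_0^1F'\nu\ge f(1)\int_0^1\nu$. Adding the two ranges proves the lemma. ∎

### A.2 Proof of Theorem 3.1

The vectors $\sqrt{p_y}\,v_y\otimes\psi_y$ have Gram matrix $\Gamma\circ K$, whose diagonal is $P$. Tracing out $\mathcal H'$ cannot increase the gap, so

$$\Delta\le S(\Gamma\circ K)-S(\Gamma)=C-D(\Gamma\circ K\|P).\tag{11}$$

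The matrix $\sigma=\theta\Gamma+\varepsilon P=\varepsilon(P+\Gamma/c)$ is a positive definite state. The resolvent formula for the logarithm gives

$$\begin{aligned}\log\sigma-\log P&=-\tau(1)I+\int_0^\infty\big[(P+t)^{-1}-(P+t+\Gamma/c)^{-1}\big]dt\\&=-\tau(1)I+\int_0^\infty w_tM_t(M_t+c)^{-1}w_t\,dt.\end{aligned}$$

Since $D(\Gamma\circ K\|\sigma)\ge0$ and $w_t(\Gamma\circ K)w_t=M_t\circ K$, Lemma A.1 yields

$$D(\Gamma\circ K\|P)\ge\operatorname{Tr}\big[(\Gamma\circ K)(\log\sigma-\log P)\big]\ge-\tau(1)+\int_0^\infty\sum_{y,z}K_{yz}|(Z_t)_{yz}|^2dt.$$

As $K_{yy}=1$, the integrand equals

$$\theta\operatorname{Tr}Z_t^2+\varepsilon\sum_y(Z_t)_{yy}^2+\sum_{y\ne z}(K_{yz}-\theta)|(Z_t)_{yz}|^2.$$

Lemmas A.2 and A.3 now give the reverse data-processing inequality

$$D(\Gamma\circ K\|P)\ge\big(1-\Lambda(\varepsilon)\big)D(\Gamma\|P)+\sum_{y\ne z}V^\varepsilon_{yz}(K_{yz}-\theta).$$

Together with (11), this proves (3).

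The matrix $M_t$ is block diagonal along the components, so $V^\varepsilon$ vanishes between them. This gives (4) for $0<\varepsilon<1$. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$, and the case $\varepsilon=1$ follows from (11). The first example of Section 5 proves optimality. ∎

## B The Exact Overlap Coefficient

We expand the gap of a binary measurement in even powers and show that every term is nonnegative. Wilde (2026, Appendix E) uses an even-power expansion for a different inequality, on binary pinching.

**The expansion.** Measure $\{E,I-E\}$, and let $\Delta_E\le\Delta$ be the gap of the resulting states $\operatorname{diag}(g_y,1-g_y)$. Put

$$\Xi=\operatorname{diag}(2g_y-1),\qquad R_t=\Gamma(\Gamma+t)^{-1},\qquad\Gamma_\pm=\Gamma^{1/2}(I\pm\Xi)\Gamma^{1/2}.$$

The measured joint state has the nonzero spectrum of $\frac12\Gamma_+\oplus\frac12\Gamma_-$. Writing $S(X)=-\operatorname{Tr}X\log X$ for any $X\ge0$, we obtain

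$$\Delta_E=\sum_yp_y\big[\log2-h_2(g_y)\big]-\Big[S(\Gamma)-\tfrac12S(\Gamma_+)-\tfrac12S(\Gamma_-)\Big].\tag{12}$$

For the first term, use

$$\log2-h_2(g)=\sum_{j\ge1}\frac{(2g-1)^{2j}}{2j(2j-1)},\qquad\int_0^\infty R_t^{2j}dt=\frac\Gamma{2j-1}.$$

For the second, scalar integration gives

$$\int_0^T\log\det(I+X/t)\,dt=(1+\log T)\operatorname{Tr}X+S(X)+o(1)\qquad(T\to\infty).$$

The trace terms cancel in (12). Its second bracket is therefore

$$-\frac12\int_0^\infty\sum_\pm\log\det\big(I\pm R_t^{1/2}\Xi R_t^{1/2}\big)\,dt.$$

Since $\|R_t^{1/2}\Xi R_t^{1/2}\|<1$, we may expand the logarithms. Odd powers cancel, and Tonelli's theorem applies to the even ones. Thus

$$\Delta_E=\sum_{j\ge1}\frac1{2j}\int_0^\infty\Big[\operatorname{Tr}R_t^{2j}\Xi^{2j}-\operatorname{Tr}(R_t\Xi)^{2j}\Big]dt.\tag{13}$$

**The inequality.** The Lieb–Thirring (1976) inequality states that $\operatorname{Tr}(BAB)^j\le\operatorname{Tr}B^jA^jB^j$ for $A,B\ge0$ and $j\ge1$. Together with Hölder's inequality it gives

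$$0\le\operatorname{Tr}(R_t\Xi)^{2j}\le\|R_t\Xi\|_{2j}^{2j}=\operatorname{Tr}(R_t\Xi^2R_t)^j\le\operatorname{Tr}R_t^{2j}\Xi^{2j}.$$

So the $j$th term of (13) lies between $0$ and $\|\Xi\|^{2j}/(2j(2j-1))$. The first term is

$$\frac12\sum_{y,z}W_{yz}\big(\Xi_{yy}^2-\Xi_{yy}\Xi_{zz}\big)=2\mathcal D(g).$$

Hence $\Delta\ge2\mathcal D(g)$. If $E$ projects onto the positive part of $\rho_y-\rho_z$, then $g_y-g_z=D_{yz}$. Thus $\mathcal D(g)\ge\kappa_{yz}D_{yz}^2$, which proves (6).

**Optimality and positivity.** Clipping a potential to $[0,1]$ does not increase its energy, so some $u\in[0,1]^m$ attains $\kappa_{yz}$. For small $\eta>0$, take $\rho_a=\operatorname{diag}(\frac12+\eta u_a,\frac12-\eta u_a)$. Then $D_{yz}=\eta$. Measuring in the diagonal basis leaves these states unchanged, so (13) gives $\Delta=2\kappa_{yz}\eta^2+O(\eta^4)$. No larger coefficient is therefore valid.

Finally, $W$ vanishes between components. If $L_{ab}\ne0$, then $W_{ab}>0$, because $tR_t\to\Gamma$ as $t\to\infty$. So $\mathcal D(u)=0$ exactly when $u$ is constant on components, which proves the positivity criterion. ∎

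## C Accuracy on Every Instance

### C.1 The lower bound in (7)

This step is an operator analogue of an entropy inequality of Miclo (1997) for Markov chains. It follows the interpolation method of Beigi (2013) and Wilde (2015). We use Stein interpolation for Schatten norms (Beigi, 2013) in the following form. If a matrix function $\Psi$ is analytic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$, then $x\mapsto\log\sup_{\omega\in\mathbb R}\|\Psi(x+i\omega)\|_{1/x}$ is convex on $(0,1]$.

First let $\mathcal H$ be finite dimensional. By continuity we may assume that $\Gamma$ and all $\rho_y$ are positive definite. On $\mathbb C^m\otimes\mathcal H$, put $\Sigma=\bigoplus_y\rho_y$ and $\Theta=\Gamma\otimes I$. The matrix $\Sigma^{1/2}\Theta\Sigma^{1/2}$ has the nonzero spectrum of the joint state. Moreover,

$$\operatorname{Tr}\Sigma\Theta=1,\qquad\operatorname{Tr}[\Theta\,\Sigma\log\Sigma]=-H_{\rm post},\qquad\operatorname{Tr}[\Sigma\,\Theta\log\Theta]=-S(\Gamma).$$

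Take $\Psi(\zeta)=\Sigma^\zeta\Theta^\zeta$. Imaginary powers are unitary, so the function

$$\varphi(x)=\log\|\Sigma^x\Theta^x\|_{1/x}=x\log\operatorname{Tr}\big(\Sigma^x\Theta^{2x}\Sigma^x\big)^{1/(2x)}$$

is convex. It satisfies $\varphi(1/2)=0$, and differentiation gives

$$\varphi'(1/2)=S(\Sigma^{1/2}\Theta\Sigma^{1/2})-H_{\rm post}-S(\Gamma)=\Delta.$$

Since $\sum_{y,z}|(\sqrt\Gamma)_{yz}|^2=1$, we also have

$$4\varphi(1/4)=\log\operatorname{Tr}\big(\sqrt\Sigma\sqrt\Theta\big)^2=\log(1-\mathcal E).$$

The tangent inequality $\varphi(1/4)\ge-\varphi'(1/2)/4$ gives $\Delta\ge-\log(1-\mathcal E)$.

If $\mathcal H$ is infinite dimensional, let $\Pi_d$ project onto the first $d$ vectors of an orthonormal basis $(e_i)$. Apply the channel $\rho\mapsto\Pi_d\rho\Pi_d+\operatorname{Tr}[(I-\Pi_d)\rho]\,e_1e_1^*$, which cannot increase the gap. As $d\to\infty$, the states converge in trace norm. Their affinities converge by the Powers–Størmer inequality, so the bound passes to the limit.

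### C.2 The logarithmic upper bound

Theorem 3.1 gives $\Delta\le U$. With the matrices $J_i$ from Lemma A.1, every matrix $X$ satisfies

$$\sum_{y,z}(1-K_{yz})|X_{yz}|^2=\frac12\sum_i\|[J_i,X]\|_2^2.\tag{14}$$

Fix $\varepsilon$ and $t$. Put $p_*=\min_yp_y$ and $x_t=\|\Gamma\|/(p_*+t)$, and define

$$T=\begin{pmatrix}0&w_t\sqrt\Gamma\\\sqrt\Gamma w_t&0\end{pmatrix},\qquad\chi(a)=\frac{a^2}{\sqrt{a^2+c}}.$$

Then $\|T\|^2\le x_t$, and $\chi(T)$ is block diagonal with upper block $Z_t$. For $a^2\le x_t$ we have $\chi'(a)^2\le4x_t/(x_t+c)$. In an eigenbasis of $T$, replacing $T$ by $\chi(T)$ multiplies each entry of a commutator by a divided difference of $\chi$. Since $J_i$ commutes with $w_t$,

$$\|[J_i,Z_t]\|_2^2\le\frac{4x_t}{x_t+c}\,\|[J_i\oplus J_i,T]\|_2^2\le\frac{8x_t}{(x_t+c)(p_*+t)}\,\|[J_i,\sqrt\Gamma]\|_2^2.$$

Sum over $i$, use (14), and integrate with the substitution $x=x_t$. This gives

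$$\sum_{y\ne z}V^\varepsilon_{yz}(1-K_{yz})\le8\mathcal E\int_0^r\frac{dx}{x+c}=8\mathcal E\log(1+r/c)\le8\mathcal E\log(r/\varepsilon),$$

where the last step uses $r\ge1$. Consequently,

$$U\le\Lambda(\varepsilon)C+8\mathcal E\log(r/\varepsilon)\qquad(0<\varepsilon<1).$$

If $\mathcal E=0$, let $\varepsilon\downarrow0$. Otherwise $\mathcal E<\Delta\le C$ by Appendix C.1, so we may take $\varepsilon=\mathcal E/C$. This gives $U\le9\mathcal E\log(erC/\mathcal E)$.

### C.3 Strict improvement on $C$

Let $\theta=1-\varepsilon\downarrow0$. Then $1-\Lambda(\varepsilon)=O(\theta^2)$, and $Z_t/\sqrt\theta=M_t(\theta M_t+\varepsilon)^{-1/2}\to M_t$. By dominated convergence, the right side of (3) equals

$$C-\theta\sum_{y\ne z}K_{yz}\int_0^\infty|(M_t)_{yz}|^2dt+o(\theta).$$

Hence $U\le C$. Affinities are nonnegative, so this inequality is strict unless $K_{yz}L_{yz}=0$ for all $y\ne z$. In that case the states $\rho_y\otimes\psi_y\psi_y^*$ have mutually orthogonal supports. Their mixture then has entropy $H(p)+H_{\rm post}$, so $\Delta=C$. This completes the proof of Theorem 3.3. ∎
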